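# Stubborn learning in symmetric games: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laslier and Walliser stated a convergence theorem for two stubborn learners playing a symmetric 2×2 game. We study it for generic payoffs and a small increment, using a single transition table. The printed statement is false in some strongly decoupling games when the players start far apart, and we give a counterexample. For initial points away from the border, we prove the statement with three explicit exceptions, all confined to that situation. It follows from a classification of long-run behavior that holds for every initial state.

## 1 Introduction

This note concerns the reinforcement rule that Laslier and Walliser (henceforth LW) call *stubborn learning*. Two players repeat a 2×2 game in mixed strategies, and each behaves as follows:

- every period, she raises or lowers her probability by a fixed amount $\varepsilon$;
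- she compares her new expected payoff with the previous one;
- she repeats the change after a gain and reverses it after a loss.

Huck, Normann and Oechssler (2004, 2005) showed that a rule of this kind leads to collusion in Cournot competition and to cooperation in a Prisoner's Dilemma. LW also credit Tregouet (2004) with the Cournot application. The idea that players who move together are in effect testing their joint payoff comes from this literature. Bervoets, Bravo and Faure (2020) study a related rule, with random exploration, which leads instead to Nash equilibria in several classes of games.

The main theorem of LW (Section 4.4) concerns symmetric games. It says that the system heads for a maximum of total payoff, and that on reaching the border it goes on or stops according to whether it is heading for a Nash equilibrium. The only proof we know is theirs. It lists local patterns on separating lines, on borders and at corners, and then examines twenty-two subcases, two of which are left unfinished.

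The present proof has two ingredients. First, payoffs are quadratic, so their variation along a move is determined exactly by its midpoint. Up to an exchange of the players, the rule then reduces to a small table, and separating lines need no treatment of their own. Second, we observe the system only when both players intend to move the same way. It then climbs the total payoff along a diagonal of the square, and the border either stops it or passes it to a diagonal nearer the main one. We keep LW's normalization and their notions of optimum, but use none of their propositions.

Throughout, payoffs are generic, $\varepsilon$ is small, and convergence is understood up to $4\varepsilon$. Let $E$ be LW's coupling parameter, defined below. For initial points at least $3\varepsilon$ from the border, we obtain the following.

If $E\ge -2$, the theorem of LW holds as stated. It also holds if $E<-2$ and the two initial probabilities differ by at most $2/|E|-3\varepsilon$.

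Beyond that range it can fail, so it cannot be proved in its printed form. For instance, the system can stop far from a dominant-strategy equilibrium that is also the only local maximum of total payoff. Theorem 2 lists the exceptions, and Theorem 1 covers them as well as initial points near the border.

Section and case numbers refer to the working-paper version of LW. We have not had access to the full text of the journal version, so the correction concerns the working paper only. LW's separate theorems on zero-sum and twin games are not considered.

Section 2 reduces the rule to a table. Section 3 follows the system along a diagonal, on a border and at a corner. Section 4 proves the convergence results and examines the exceptions.

## 2 The learning rule

### 2.1 Framework

As in LW, a symmetric game whose off-diagonal payoffs differ is normalized to

| $1\setminus 2$ | $A$ | $B$ |
|---|---|---|
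| $A$ | $(a,a)$ | $(1,-1)$ |
| $B$ | $(-1,1)$ | $(d,d)$ |

and $E=a+d$. If players 1 and 2 choose $A$ with probabilities $x$ and $y$, their payoffs are
$$u_1=P+(x-y),\qquad u_2=P-(x-y),\qquad P=axy+d(1-x)(1-y).$$
Thus $P$ is half the total payoff.

### 2.2 Formal definition

Let $\varepsilon=1/N$. A *state* consists of a position $(x,y)\in\{0,\varepsilon,\dots,1\}^2$ and a direction $v\in\{+1,-1\}^2$. A *move* adds $\varepsilon v$ to the position and truncates each coordinate to $[0,1]$. Each player then keeps her component of $v$ if her payoff has risen, reverses it if her payoff has fallen, and tosses a fair coin otherwise. A move is *free*, *blocked* or *null* according as it changes two coordinates, one or none.

We make two standing assumptions.

**(G)** $E$, $a$ and $d$ are nonzero, and every non-null move changes both payoffs.

**(S)** $\varepsilon\le 1/4$ and $2\varepsilon|E|<\min(1,|a|,|d|)$.

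Assumption (G) is the generic case of LW, in which coins are tossed only at corners. By the formulas of Section 2.3, it holds whenever $E\neq0$, $a,d\notin\{-1,0,1\}$, and neither $2N/E$ nor $2dN/E$ is an integer.

Since the game is symmetric, we may exchange the players' names at any time. We do so to ensure that $x\ge y$, and that $v\ne(-,+)$ when $x=y$. The system then lives in a triangle, with *lower border* $y=0$ and *upper border* $x=1$. The four directions are called up, down, in and out:
$$U=(+,+),\qquad D=(-,-),\qquad I=(-,+),\qquad O=(+,-).$$
A move $I$ is always free. The null moves are $D$ at $(0,0)$, $U$ at $(1,1)$ and $O$ at $(1,0)$.

The system *settles at* a point if, from some time on, each coordinate stays within $4\varepsilon$ of that point. This is our reading of both "converges" and "is stuck" in LW.

### 2.3 Payoff variations

Write $s=x+y$, and call $r=x-y$ the *gap*. A *diagonal* is the set of positions with a given gap. A gap $r\in[0,1]$ is *wide* if $Er<-2$. Wide gaps exist only if $E<-2$, and any gap larger than a wide one is wide. Put
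$$g(s)=Es-2d,\qquad s^*=2d/E.$$
The function $g$ is affine and vanishes at $s^*$, with $g(0)=-2d$ and $g(2)=2a$. By (S), it has the sign of $-d$ on $[0,4\varepsilon]$.

**Proposition 1.** *Consider a free move whose midpoint has sum $s$ and gap $r$.*

*(i) After $U$ or $D$, the next direction is $U$ if $g(s)>0$ and $D$ if $g(s)<0$.*

*(ii) After $I$ or $O$, the next direction is $I$ if $Er>2$, $U$ if $|Er|<2$, and $O$ if $r$ is wide.*

*After a blocked move, the direction changes as follows.*

| lower border | | upper border | |
|---|---|---|---|
| $d>1$ | $D\to D,\ \ O\to I$ | $a>1$ | $U\to U,\ \ O\to I$ |
| $-1<d<1$ | $D\to O,\ \ O\to U$ | $-1<a<1$ | $U\to I,\ \ O\to U$ |
| $d<-1$ | $D\to U,\ \ O\to O$ | $a<-1$ | $U\to D,\ \ O\to O$ |

**Proof.** We have $P=\frac E4(s^2-r^2)-ds+d$. A free move $U$ therefore changes both payoffs by exactly $\varepsilon g(s)$. A free move $O$ changes $u_1$ by $\varepsilon(2-Er)$ and $u_2$ by $-\varepsilon(2+Er)$. The moves $D$ and $I$ give the opposite variations. This proves (i) and (ii).

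On the lower border, $u_1=d+(1-d)x$ and $u_2=d-(1+d)x$. So the direction $(\sigma,-)$ is followed by $(\operatorname{sign}(1-d),\ \sigma\operatorname{sign}(1+d))$.

On the upper border, $u_1=1+(a-1)y$ and $u_2=-1+(a+1)y$. So $(+,\sigma)$ is followed by $(\sigma\operatorname{sign}(a-1),\ \operatorname{sign}(a+1))$. **QED**

## 3 System evolution

A state is *aligned* if its direction is $U$ or $D$. A *step* is a free move from an aligned state. A step is a *climb* if it raises $P$, and hence both payoffs.

### 3.1 Evolution on a diagonal

**Proposition 2.** *A step that is not a climb is retraced at once by a climb. After a climb on the diagonal of gap $r$, the system keeps climbing in the same direction up to a point $p$, called its summit, of one of three kinds:*

- *lower: $p=(r,0)$, the direction is $D$, and $g(r+\varepsilon)<0$;*
- *upper: $p=(1,1-r)$, the direction is $U$, and $g(2-r-\varepsilon)>0$;*
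- *interior: $a,d<0$, $|s(p)-s^*|<\varepsilon$, and the system cycles forever through $p$ and its two neighbors on the diagonal.*

**Proof.** Both players persist after a climb, and both reverse after any other step. So the climbs go on until the diagonal ends, which gives the first two kinds, or until the next step would lower $P$.

In the latter case $g(s(p)-\varepsilon)>0>g(s(p)+\varepsilon)$. Hence $|s(p)-s^*|<\varepsilon$ and $g(0)>0>g(2)$, that is, $a,d<0$. Both steps away from $p$ lower $P$, so the system takes and retraces them in turn. **QED**

### 3.2 Evolution on a border line

When $|a|<1$, a point of the upper border with gap $r$ is called a *trap* if $r=\varepsilon$ (the *corner trap*) or if $r-2\varepsilon$ is wide (a *wide trap*).

**Proposition 3.** *If the move from an aligned state is blocked, the next aligned state is as follows.*

| from | condition | next aligned state |
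|---|---|---|
| $(x,0),\ D$ | $d>1$ | $(x-\varepsilon,0),\ D$ |
| | $-1<d<1$ | $(x,0),\ U$ |
| | $d<-1$ | $(x-\varepsilon,0),\ U$ |
| $(1,y),\ U$ | $a>1$ | $(1,y+\varepsilon),\ U$ |
| | $a<-1$ | $(1,y+\varepsilon),\ D$ |
| | trap | $(1,y),\ U$ |
| | $-1<a<1$, no trap | sum $1+y+\varepsilon$, smaller gap, $U$ |

*At a trap the system is caught in a cycle within $2\varepsilon$ of $(1,y)$. In the last row, if $E<0$ and the gap $r=1-y$ is at least $3\varepsilon$, the new gap is $r-3\varepsilon$.*

**Proof.** The first five rows are read from Proposition 1, the second through $D\to O\to U$. Now let $|a|<1$. The move $U$ leads to $(1,y+\varepsilon)$ with direction $(-,+)$.

If $r=\varepsilon$, this point is $(1,1)$ and the direction is renamed $O$. The system returns to $(1,y)$ with direction $U$.

If $r\ge2\varepsilon$, the system makes a move $I$ whose midpoint has gap $r-2\varepsilon$. If this gap is wide, a move $O$ retraces it and, having the same midpoint, is followed by another $O$. That move is blocked and leads to $(1,y)$ with direction $U$.

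If this gap is not wide, the system makes moves $I$ until the direction becomes $U$. There is exactly one such move when $E<0$. These moves preserve $s$ and lower the gap by $2\varepsilon$, except that a move $I$ from gap $\varepsilon$ only exchanges the players and is followed by $U$. **QED**

### 3.3 Evolution at a corner

**Proposition 4.** *If $d>0$, the system settles at $(0,0)$ once it is in the state $((0,0),D)$. If $a>0$, it settles at $(1,1)$ once it is in the state $((1,1),U)$.*

**Proof.** In either state the move is null and a new direction is drawn. If this is the opposite direction, the resulting step lowers $P$, by (S), and is retraced. If it is $O$, the system reaches the neighboring border point with direction $U$, possibly after a move $I$ that only exchanges the players.

From $((\varepsilon,0),U)$, the step to $(2\varepsilon,\varepsilon)$ is retraced because $g(2\varepsilon)<0$. Proposition 3 then leads back to $((0,0),D)$ or to $((\varepsilon,0),U)$.

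From $((1,1-\varepsilon),U)$, the system is either caught in the corner trap or led back to $((1,1),U)$.

All these moves stay within $2\varepsilon$ of the corner. **QED**

### 3.4 The first climb

**Proposition 5.** *From any state, with probability one, the system eventually climbs or is caught in a trap.*

**Proof.** There are finitely many states. So it suffices to show that, from each of them, a step or a capture in a trap has positive probability.

We first reach an aligned state. After a null move this has probability $1/2$. Suppose then that the system makes non-null moves $I$ and $O$ forever. Each $O$ raises the gap, and each $I$ lowers it. If $E>0$, an $I$ can only be followed by $I$, so the gap is eventually strictly monotone. If $E<0$, each $I$ is retraced by an $O$ and followed by a further $O$, so the gap is unbounded. Both are impossible.

From an aligned state, apply Proposition 3 as long as the moves are blocked. Blocked moves $D$ lead to $(0,0)$ or to the direction $U$. Blocked moves $U$ increase $s$ until they lead to a step, a trap or $(1,1)$. At $(0,0)$ and $(1,1)$, a null move is followed by a step with probability $1/4$. **QED**

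## 4 Symmetric games

### 4.1 Potential attractors

A *local Bentham optimum* is a local maximum of $P$ on the square. A *diagonal Bentham optimum* is a maximum of $P$ along a line parallel to the main diagonal.

The corner $(0,0)$ is a local optimum if and only if $d>0$, and a Nash equilibrium if and only if $d>1$. The corner $(1,1)$ is a local optimum if and only if $a>0$, and a Nash equilibrium if and only if $a>-1$. We say that the system *heads for* $(0,0)$ when it climbs in direction $D$, and for $(1,1)$ when it climbs in direction $U$.

If $a,d<0$, then $P$ is strictly concave along diagonals, and the interior diagonal optima form the line $s=s^*$. This line meets the border at a point $q$, which LW call the diagonal optimum on the border. It is on the lower border if $s^*\le1$ and on the upper border if $s^*\ge1$. Its gap is
$$r^*=\min(s^*,2-s^*)=\frac{2\min(|a|,|d|)}{|E|},$$
and $r^*>4\varepsilon$ by (S). The inequalities of Proposition 2 give:

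$(*)$ *If $a,d<0$, a summit of gap $r$ is on the border if and only if $r+\varepsilon>r^*$. It then lies on the same border as $q$, and $r>3\varepsilon$.*

### 4.2 Convergence results

**Theorem 1.** *Assume (G) and (S). From any initial state, with probability one, the system is either caught in a trap before it climbs, or reaches a first summit $p$. In the second case it settles as follows.*

| first summit $p$ | the system settles at |
|---|---|
| interior, or a trap | $p$ |
| lower, $-1<d<1$ | $p$ |
| lower, $d>1$ | $(0,0)$ |
| upper, not a trap, $a>0$ | $(1,1)$ |
| lower, $d<-1$; or upper, not a trap, $a<0$ | $q$ |

*The last row occurs only if $a,d<0$.*

**Proof.** The alternative follows from Propositions 5 and 2. The first row is contained in Propositions 2 and 3.

*Second row.* If $p=(0,0)$, then $g(\varepsilon)<0$, so $d>0$ and Proposition 4 applies. Otherwise, Proposition 3 brings the system back to $p$ with direction $U$. The next step undoes the last climb and is therefore retraced, so the state $(p,D)$ recurs.

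*Third row.* The system slides to $((0,0),D)$ by Proposition 3, and Proposition 4 applies.

*Fourth row.* The affine function $g$ is positive at $s(p)-\varepsilon$ and at $2$, hence in between. So from one aligned state to the next the direction remains $U$, the sum increases and the gap does not increase. Since $p$ is not a wide trap, no wide trap is met. The process ends at $((1,1),U)$, where Proposition 4 applies, or in the corner trap.

*Fifth row.* Either $g(0)>0>g(s(p)+\varepsilon)$ or $g(s(p)-\varepsilon)>0>g(2)$. In both cases $g(0)>0>g(2)$, so $a,d<0$ and $(*)$ applies.

By Proposition 3, the system next takes a step on a diagonal whose gap is smaller by $\varepsilon$ or $3\varepsilon$, and so reaches a new summit. If that summit is on the border, it is on the same border as $p$. It is not a trap, because its gap exceeds $3\varepsilon$ and is smaller than that of $p$.

The argument repeats until the summit is interior. By $(*)$, its gap then lies between $r^*-4\varepsilon$ and $r^*$, and by Proposition 2 its sum is within $\varepsilon$ of $s^*$. Each of its coordinates is thus within $5\varepsilon/2$ of $q$, and the final cycle is within $4\varepsilon$ of $q$. **QED**

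The final cycles involve no exchange of names, except around the symmetric corners $(0,0)$ and $(1,1)$. So in the original square the system settles at the indicated point or at its mirror image.

Items (i)–(iii) of the next theorem are the three assertions of LW.

**Theorem 2.** *Assume (G) and (S). Let the system start at least $3\varepsilon$ from the border of the square, with sum $s_0$ and gap $r_0$. Exclude the following three events:*

- *(X1) the first move is $I$ or $O$, with a wide gap at its midpoint;*
- *(X2) the first summit is a wide trap;*
- *(X3) $a,d<-1$ and the first summit is on the border.*

*None of them can occur unless $r_0+3\varepsilon$ is wide. In particular, none occurs if $E\ge-2$. Outside these events, the following hold.*

*(i) If $ad<0$, the system heads for the unique local Bentham optimum. If that point is a Nash equilibrium, the system settles there. If not, it settles where it first meets the border.*

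*(ii) If $a,d>0$, the system heads for one of the two local Bentham optima: $(0,0)$ if $s_0<s^*-\varepsilon$, and $(1,1)$ if $s_0>s^*+\varepsilon$. The alternative in (i) applies to the optimum it heads for.*

*(iii) If $a,d<0$, the system climbs towards the optimum of its diagonal, and settles at the summit if this is interior. If the summit is on the border and the corner the system is heading for is a Nash equilibrium, it settles at $q$. If that corner is not a Nash equilibrium, it settles where it first meets the border.*

**Proof.** Outside (X1), Proposition 1(ii) shows that the moves before the first step consist of at most one $O$, followed by some moves $I$, possibly none. These preserve $s$, and a move $I$ never brings the system nearer the border. So the first step starts at least $2\varepsilon$ from the border, with gap at most $r_0+2\varepsilon$, and its midpoint has sum $s_0\pm\varepsilon$. The sign of $g$ there gives the direction of the climb. If the first summit $p$ is on the border, it is the first border point visited.

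If $ad<0$, then $g$ has the sign of $a$ throughout. If $a,d>0$, then $g$ has the sign of $s-s^*$. In both cases the system heads for a local optimum as stated, and $p$ is on the border.

If that optimum is $(0,0)$, then $d>0$, and Theorem 1 gives $(0,0)$ when $d>1$ and $p$ when $d<1$. If it is $(1,1)$, then $a>0$, so it is a Nash equilibrium, and Theorem 1 gives $(1,1)$ outside (X2). This proves (i) and (ii).

Let $a,d<0$ and let $p$ be on the border. If $p$ is lower, then $s^*<1$, that is, $a<d$. Outside (X3) this forces $d>-1$. The corner $(0,0)$ is not an equilibrium, and the system settles at $p$.

If $p$ is upper, then $d<a$, and outside (X3) we have $a>-1$. The corner $(1,1)$ is an equilibrium. By $(*)$, $p$ is not the corner trap, so outside (X2) the system settles at $q$. This proves (iii).

Finally, suppose that $r_0+3\varepsilon$ is not wide. Then (X1) does not occur, so the gap $r$ of $p$ satisfies $r+\varepsilon\le r_0+3\varepsilon$. This excludes (X2). It also excludes (X3), which by $(*)$ requires $r+\varepsilon>r^*>2/|E|$. **QED**

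### 4.3 The exceptions

**Event (X2).** Take $a=1/2$, $d=-7/2$ and $\varepsilon=1/100$, which satisfy (G) and (S). Action $A$ is strictly dominant, and $(1,1)$ is the only local Bentham optimum. The printed theorem therefore predicts convergence to $(1,1)$. But from $(0.90,0.05)$ with direction $U$, the system climbs to $(1,0.15)$ and then cycles:

| position | $u_1$ | $u_2$ | next direction |
|---|---|---|---|
| $(1,\ 0.15)$ | $0.925$ | $-0.775$ | $(+,+)$ |
| $(1,\ 0.16)$ | $0.92$ | $-0.76$ | $(-,+)$ |
| $(0.99,\ 0.17)$ | $0.8751$ | $-0.7649$ | $(+,-)$ |
| $(1,\ 0.16)$ | $0.92$ | $-0.76$ | $(+,-)$ |
| $(1,\ 0.15)$ | $0.925$ | $-0.775$ | $(+,+)$ |

This is LW's border pattern A5, which their Section 4.3 declares impossible in symmetric games. By Theorem 1, the failure persists for small $\varepsilon$ whenever $0<a<1$, $E<-2$, and the system starts aligned, away from the border, with a fixed wide gap.

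**Event (X3).** Here the system heads for a corner that is not an equilibrium. Yet by Theorem 1 it travels on to $q$ instead of stopping at its point of impact. In LW's Battle of the Sexes ($a=-2$, $d=-3$), a climb with gap above $4/5$ meets the upper border, and the system ends at $q=(1,1/5)$.

**Event (X1).** Here the system at first follows $O$, away from the main diagonal, up to a border point $z$. Suppose that $z$ is at least $2\varepsilon$ from $(1,0)$. Proposition 1 gives three possibilities.

- If $z=(x,0)$ and $|d|<1$, the system reaches $((x+\varepsilon,0),U)$. Since $g(x+2\varepsilon)<-2-2d<0$, the next step is retraced, and the system settles at $z$.
- If $z=(1,y)$ and $|a|<1$, it reaches $((1,y-\varepsilon),U)$, which is a wide trap, and again it settles at $z$.
- Otherwise each blocked $O$ is followed by another one, possibly after a move $I$ and its reversal. The system drifts to $(1,0)$, so it need not stop where it first met the border. LW note such a drift in their subcase D2.

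Two of the convergence claims in (i) need no exception. If $E<-2$ and either $d>1$ or $a>1$, there are no traps and $g$ has constant sign. Theorem 1 then shows that, from every initial state, the system settles almost surely at the unique local optimum.

Some restriction on the initial point in Theorem 2 is also necessary. When $-1<a<0$, a system that starts in the corner trap with direction $U$ remains at $(1,1)$ up to $\varepsilon$, although this corner is not a local optimum.

## 5 References

Bervoets, S., Bravo, M. and Faure, M. (2020): Learning with minimal information in continuous games, *Theoretical Economics* 15, 1471–1508.

Huck, S., Normann, H.-T. and Oechssler, J. (2004): Through trial and error to collusion, *International Economic Review* 45, 205–224.

Huck, S., Normann, H.-T. and Oechssler, J. (2005): GLAD: a simple adaptive strategy that yields cooperation in dilemma games, *Physica D* 200.

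Laslier, J.-F. and Walliser, B.: Stubborn learning, working paper. Journal version: *Theory and Decision* 79 (2015), 51–93.

Tregouet, T. (2004): Le duopole, l'apprentissage de la concurrence, ENSAE (as cited by Laslier and Walliser).
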